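\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Af}{\boldsymbol A}
\newcommand{\Bf}{\boldsymbol B}
\newcommand{\Cf}{\boldsymbol C}
\newcommand{\Hf}{\boldsymbol H}
\newcommand{\Jf}{\boldsymbol J}
\newcommand{\dd}{\partial_{\boldsymbol 1}}
\newcommand{\ys}{y_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} (#2).}

\title[Global stabilizability of a Burgers--Huxley equation with memory]{Global feedback stabilizability of a generalized Burgers--Huxley equation with memory under a spectral condition on the control region}
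\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns interior stabilization of the generalized Burgers--Huxley equation with viscosity $\eta$ and memory kernel $\kappa e^{-\lambda t}$ in a bounded domain of $\mathbb R^d$, $d\le3$. Akram, Bag and Mohan stabilized small steady states, for nearby initial data, at rates below $\lambda$. We remove both smallness assumptions when the first Dirichlet eigenvalue of the uncontrolled region exceeds a threshold that is independent of the rate. For each $\nu<\lambda+\kappa/\eta$, one linear feedback with memory and finitely many actuators then drives every strong solution to the steady state at the rate $\nu$. If $d=3$ and the nonlinearity exponent $\delta$ exceeds $2$, we assume an explicit bound on the advection coefficient. Whenever this bound holds, one explicit threshold serves all steady states and all kernels of this form. It is asymptotically sharp for weak advection: below a second explicit value, and for small $\kappa$, some smooth steady state cannot be approached with any control, even by the solution that starts from it with zero memory. For an arbitrary control region we obtain the same rates locally, provided the initial memory is also close to its stationary value.
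\end{abstract}
\maketitle

\noindent\textbf{Keywords.} Burgers--Huxley equation; Memory; Global stabilization; Interior control; Large steady states.

\noindent\textbf{MSC Classification (2020).} 93D15 $\cdot$ 93D23 $\cdot$ 93C20 $\cdot$ 35R09

\section{Introduction}
The generalized Burgers--Huxley equation couples diffusion with nonlinear advection and a bistable reaction. We study a version whose diffusive flux depends on the past, and ask when a localized force can bring every solution to a prescribed steady state of arbitrary size.

\subsection{Model problem}
Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be bounded, open, connected and of class $C^2$, and let $\Oc\subset\Omega$ be open and non-empty. Fix $\eta,\alpha,\beta,\kappa,\lambda>0$, $\gamma\in(0,1)$ and $\delta\in\mathbb N$, and put
\[
\dd=\sum_{i=1}^d\frac{\partial}{\partial x_i},\qquad F(s)=\frac{\alpha s^{\delta+1}}{\delta+1},\qquad g(s)=\beta s(s^\delta-1)(s^\delta-\gamma).
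\]
Given $f_\infty\in L^2(\Omega)$ and a control $u$, we consider
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
&y_t-\eta\Delta y-\kappa\Delta z+\dd F(y)+g(y)=f_\infty+\chi_\Oc u&&\text{in }\Omega\times(0,\infty),\\
&z_t+\lambda z=y&&\text{in }\Omega\times(0,\infty),\\
&y=z=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0,\quad z(0)=z_0.
\end{aligned}\right.
\end{equation}
If $z_0=0$, then $z(t)=\int_0^te^{-\lambda(t-s)}y(s)\,ds$, and \eqref{eq:model} is the equation of \cite{ABM}. A \emph{steady state} is a solution $\ys\in V:=H^2(\Omega)\cap H_0^1(\Omega)$ of
\begin{equation}\label{eq:steady}
-(\eta+\kappa/\lambda)\Delta\ys+\dd F(\ys)+g(\ys)=f_\infty .
\end{equation}
The deviations $w=y-\ys$ and $v=z-\ys/\lambda$, with initial values $w_0$ and $v_0$, satisfy
\begin{equation}\label{eq:wv}
w_t-\eta\Delta w-\kappa\Delta v+N(w)=\chi_\Oc u,\qquad v_t+\lambda v=w,
\end{equation}
where $N(w)=\dd[F(\ys+w)-F(\ys)]+g(\ys+w)-g(\ys)$. Note that $z_0=0$ gives $v_0=-\ys/\lambda$. For a large steady state this is a large-data problem even when $y_0=\ys$.

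\subsection{Literature survey}
The closest work is that of Akram, Bag and Mohan \cite[Theorems 5.5 and 5.6]{ABM}. For $d\le2$ or $\delta\le2$, and any $\Oc$, they stabilize \eqref{eq:model} with $z_0=0$ at each rate $\nu<\lambda$, provided $\|\ys\|_{H^2}$ and $\|y_0-\ys\|_{H^1}$ are small. For $\ys=0$ they reach every rate below
\[
\nu_0:=\lambda+\kappa/\eta .
\]
Their feedback is designed for a constant-coefficient operator, following \cite{AM}. The same scheme gives local results for the Navier--Stokes equations with memory \cite{ABM2} and for boundary controls \cite{BAM}. For linear equations with constant coefficients, $\nu_0$ is known to be the limit for bounded feedbacks \cite{SAMN,SN}. Khan, Mahajan and Rodrigues \cite{KMR} obtain the rate $\lambda$ for linear equations with variable coefficients, using many actuators spread over the domain. Singh and Kundu \cite{SK} stabilize the Burgers equation with memory globally by Neumann boundary feedback.

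Without memory, it is well known that proportional feedback stabilizes when the uncontrolled region is thin; see \cite{BLT}, and \cite{AT,AKR} for finitely many actuators. It is also known that superlinear absorption bounds the effect of a control away from its support; see \cite{FZ} and the references there. The problem of combining a global controller with a prescribed local one is studied in finite dimensions in \cite{Pr,BSA}.

\subsection{Methodology, contributions and novelty}
We measure the uncontrolled region by
\[
\Lambda_\Oc=\inf\bigl\{\|\nabla\phi\|_{L^2}^2:\ \phi\in H_0^1(\Omega),\ \phi=0\text{ a.e.\ in }\Oc,\ \|\phi\|_{L^2}=1\bigr\}\in(0,\infty].
\]
This equals the first Dirichlet eigenvalue $\Lambda_1(\Omega\setminus\overline\Oc)$ if, for example, $\Oc$ is Lipschitz and $\overline\Oc\subset\Omega$. We also put
\[
\vartheta=\frac{d\alpha^2}{4\eta\beta(2\delta+1)},\qquad \gamma_*=\frac{(1+\gamma)^2(\delta+1)^2}{4(2\delta+1)}>\gamma,
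\]
and, when $\vartheta<1$,
\[
\Lambda^-=\frac\beta\eta\Bigl(\frac{\gamma_*}{1+\vartheta}-\gamma\Bigr),\qquad
\Lambda^+=\frac{\beta}{\eta(1-\sqrt\vartheta)}\Bigl(\frac{\gamma_*}{1-\sqrt\vartheta}-\gamma\Bigr).
\]
There are two main results.
\begin{itemize}
\item \emph{Global stabilization} (Theorem \ref{th:global}). Suppose that $d\le2$, or $\delta\le2$, or $\vartheta<1$. Each steady state has a finite threshold $\Lambda_*(\ys)$. If $\Lambda_\Oc>\Lambda_*(\ys)$, then for each $\nu<\nu_0$ one linear feedback stabilizes $\ys$ at the rate $\nu$, for initial data of any size. If $\vartheta<1$, then $\Lambda_*(\ys)\le\Lambda^+$ for every steady state.
\item \emph{Necessity of a condition on $\Oc$} (Theorem \ref{th:obstruction}). Suppose that $\vartheta<1$, that $\Lambda_1(\Omega\setminus\overline\Oc)<\Lambda^-$, and that $\kappa$ is small. Then there is a smooth steady state to which no controlled solution with $y_0=\ys$ and $z_0=0$ converges.
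\end{itemize}
Thus the smallness of $\ys$ in \cite{ABM} cannot simply be deleted. Moreover, $\Lambda^+/\Lambda^-\to1$ as $\vartheta\to0$, so $\Lambda^+$ is asymptotically the best threshold valid for all $\kappa,\lambda$ and all steady states.

Two further results complete the comparison with \cite{ABM}. Theorem \ref{th:local} gives all rates $\nu<\nu_0$ for any $\Oc$ and $\delta$ when $(y_0,z_0)$ is close to $(\ys,\ys/\lambda)$. Proposition \ref{pr:rate} excludes $\nu>\nu_0$ for bounded controls and a dense set of data, unless $\Oc$ is dense. We do not treat the gap between $\Lambda^-$ and $\Lambda^+$, the endpoint $\nu=\nu_0$, or the global problem when $d=3$, $\delta\ge3$ and $\vartheta\ge1$.

Our feedback has two parts. The first is proportional, as in \cite{BLT,AT}, and makes the energy decay at some slow rate. The second waits for a time $T$ and then cancels the slow modes of the linearized system exactly. These modes have decayed during the wait, so the second part has gain $O(e^{-\sigma T})$ for some $\sigma>0$ and preserves global stability. The construction is in the spirit of the Youla parametrization \cite{YJB} and of act-and-wait control \cite{In}. For the obstruction we surround an unstable plateau of $\ys$ by a high wall. The wall screens off the control, and the missing initial memory pushes the solution off the plateau.

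\subsection{Preliminaries and notations}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2=L^2(\Omega)$, $\|\cdot\|_m$ for the norm of $L^m$, and $*$ for convolution over $[0,t]$. Positive constants $c,C$ may change from line to line. We use freely that $H^1\subset L^6$, that $V\subset L^\infty$, and that $\|\Delta\cdot\|$ is an equivalent norm on $V$. With $p=2\delta+2$, set
\begin{gather*}
E=(\|w\|^2+\kappa\|\nabla v\|^2)^{1/2},\qquad \Ec=\|\nabla w\|^2+\kappa\|\Delta v\|^2+\|w\|_p^p,\\
\Dc(w)=\|w^\delta\nabla w\|^2+\|w^{2\delta+1}\|^2 .
\end{gather*}

\begin{Lemma}[Maximal regularity {\cite[Part II, Chapter 1]{BDDM}}]\label{le:mr}
Let $\Af$ generate an analytic semigroup on a Hilbert space $\Hf$ and have negative spectral bound. Let $\Hf_{1/2}=(\Hf,D(\Af))_{1/2,2}$. The solutions of $X'=\Af X+f$ satisfy, with $C$ independent of $t$,
\[
\|X\|_{L^2(0,t;D(\Af))}+\sup_{s\le t}\|X(s)\|_{\Hf_{1/2}}\le C\bigl(\|X(0)\|_{\Hf_{1/2}}+\|f\|_{L^2(0,t;\Hf)}\bigr).
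\]
\end{Lemma}

\begin{Lemma}[Unique continuation {\cite[Section 17.2]{Ho}}]\label{le:ucp}
If $\phi\in H^2(\Omega;\mathbb C)$ satisfies $|\Delta\phi|\le C(|\phi|+|\nabla\phi|)$ a.e.\ and vanishes on $\Oc$, then $\phi=0$.
\end{Lemma}

\subsection{Organization}
Sections \ref{sec:op} and \ref{sec:strong} treat the linearized operator and strong solutions. Section \ref{sec:local} contains a weighted estimate and the local result. The global theorem is proved in Section \ref{sec:global}, and the obstructions in Section \ref{sec:obs}. The proof of well-posedness is in Appendix \ref{app}.

\section{Linearized operator}\label{sec:op}
The linear part of $N$ is $Lw=\dd(F'(\ys)w)+g'(\ys)w$. It belongs to $\mathcal L(H_0^1,L^2)$ and depends continuously on $\ys\in V$. We separate \eqref{eq:wv} into a heat equation and an ordinary differential equation, as is done for viscoelasticity in \cite{CRZ}. Put $\zeta=w-\eta\Delta v$. The map $(w,v)\mapsto X=(w,\zeta)$ is an isomorphism of $L^2\times V$ onto $\Hf=L^2\times L^2$, and \eqref{eq:wv} becomes
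\begin{equation}\label{eq:wz}
w_t=\eta\Delta w+\tfrac\kappa\eta(w-\zeta)-N(w)+\chi_\Oc u,\qquad \zeta_t=\nu_0(w-\zeta)-N(w)+\chi_\Oc u .
\end{equation}
This is the system
\begin{equation}\label{eq:X}
X'=\Af X+\Bf u+\Jf r
\end{equation}
with $r=Lw-N(w)$, where $\Jf r=(r,r)$, $\Bf u=\Jf(\chi_\Oc u)$, and
\[
\Af X=\bigl(\eta\Delta w+\tfrac\kappa\eta(w-\zeta)-Lw,\ \nu_0(w-\zeta)-Lw\bigr),\qquad D(\Af)=V\times L^2 .
\]
Here $\Hf_{1/2}=H_0^1\times L^2$, with norm equivalent to $\|\nabla w\|+\|\Delta v\|$. The next result follows the usual spectral approach \cite{Tr,BT}.

\begin{Proposition}\label{pr:spec}
Let $0<\nu<\nu_0$, $S\in\mathcal L(L^2)$ and $\Af_SX=\Af X+\Bf Sw$.
\begin{itemize}
\item[(a)] $\Af_S$ generates an analytic semigroup. Its spectrum in $\{\operatorname{Re}\mu\ge-\nu\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. The rest lies in $\{\operatorname{Re}\mu\le-\nu'\}$ for some $\nu'>\nu$.
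\end{itemize}
Let $\Pi$ be the real spectral projection of these eigenvalues, $Z=\Pi\Hf$, and $A=\Af_S|_Z$.
\begin{itemize}
\item[(b)] There is a finite-dimensional space $U\subset C_c^\infty(\Oc)$ such that $(A,B)$ is controllable, where $B=\Pi\Bf|_U$.
\item[(c)] $\|\Pi X\|_{\Hf}\le C(\|w\|+\|\nabla v\|)$.
\end{itemize}
\end{Proposition}

\begin{proof}
(a) The operator $\Af_\circ X=(\eta\Delta w-\nu_0w-\frac\kappa\eta\zeta,-\nu_0\zeta)$ is a bounded perturbation of $\operatorname{diag}(\eta\Delta,0)$. It is triangular, with spectrum in $(-\infty,-\nu_0]$. The difference $\Cf=\Af_S-\Af_\circ$ satisfies $\|\Cf X\|_{\Hf}\le C\|\nabla w\|$, so it is $\Af_\circ$-compact with relative bound zero. Hence $\Af_S$ generates an analytic semigroup. The analytic Fredholm theorem, applied to $I-\Cf(\mu-\Af_\circ)^{-1}$, shows that the spectrum in $\{\operatorname{Re}\mu>-\nu_0\}$ consists of isolated eigenvalues of finite algebraic multiplicity. By sectoriality this part of the spectrum is bounded, and (a) follows.

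(b) Expansion in Dirichlet eigenfunctions shows that, for $\phi\in L^2$,
\begin{equation}\label{eq:dual}
|(\phi,\Delta w)|\le C\|\nabla w\|\ \text{ for all }w\in V\quad\Longrightarrow\quad\phi\in H_0^1 .
\end{equation}
Suppose that $(A,\Pi\Bf)$ is not controllable. The Hautus test gives $\mu$ with $\operatorname{Re}\mu\ge-\nu$ and a non-zero complex functional $X\mapsto\int_\Omega(\phi w+\psi\zeta)$ that annihilates the ranges of $\mu-\Af_S$ and $\Bf$. It then annihilates the range of $\mu-\Af$. Taking $X=(0,\zeta)$, we find
\[
\psi=-\frac{\kappa\,\phi}{\eta(\mu+\nu_0)},\qquad \phi+\psi=c_\mu\phi,\qquad c_\mu=\frac{\mu+\lambda}{\mu+\nu_0}.
\]
Taking $X=(w,0)$, we get $\eta\int\phi\Delta w=c_\mu\int\phi(\mu w+Lw)$ for all $w\in V$. By \eqref{eq:dual} and elliptic regularity, $\phi\in V$ and
\[
\eta\Delta\phi=c_\mu\bigl(\mu\phi-F'(\ys)\dd\phi+g'(\ys)\phi\bigr).
\]
If $c_\mu=0$, then $\phi=0$. Otherwise the condition on $\Bf$ says that $\phi=0$ in $\Oc$, and Lemma \ref{le:ucp} gives $\phi=0$. In both cases $\psi=0$, a contradiction. Finally, $\Pi\Bf\,C_c^\infty(\Oc)$ is dense in the finite-dimensional space $\Pi\Bf L^2$, hence equal to it. Choose $U$ with the same image.

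(c) Let $\ell$ be a linear functional on $Z$. Put $\ell'=\ell(A+\nu_0)^{-1}$ and write $\ell'\Pi X=(\phi,w)+(\psi,\zeta)$. Then $\ell\Pi X=\ell'\Pi(\Af_S+\nu_0)X$ for $X\in D(\Af)$. With $X=(w,0)$, this identity and \eqref{eq:dual} give $\phi\in H_0^1$. With $X=(0,\zeta)$, it reads $\ell\Pi(0,\zeta)=-\frac\kappa\eta(\phi,\zeta)$. Thus $|\ell\Pi X|\le C(\|w\|+\|\zeta\|_{H^{-1}})\le C(\|w\|+\|\nabla v\|)$.
\end{proof}

\section{Strong solution}\label{sec:strong}
Throughout, $(w_0,v_0)\in(H_0^1\cap L^{3\delta})\times V$. If $d\le2$ or $\delta\le2$, the first factor is just $H_0^1$. Given $u\in L^2_{\rm loc}([0,\infty);L^2)$, a \emph{strong solution} is a solution of \eqref{eq:wv} such that, for all $T>0$,
\[
w\in L^2(0,T;V)\cap H^1(0,T;L^2)\cap L^{3\delta}(0,T;L^{9\delta}),\qquad \Dc(w)\in L^1(0,T),\qquad v\in H^1(0,T;V).
\]
In the next two lemmas the constants depend on $\ys$ only through a bound for $\|\ys\|_{H^2}$.

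\begin{Lemma}\label{le:N}
For $w\in V$, $\eps>0$ and $m\ge2$ we have
\begin{itemize}
\item[(a)] $\|N(w)-\alpha w^\delta\dd w-\beta w^{2\delta+1}\|^2\le\eps\Dc(w)+C_\eps\|\nabla w\|^2$, and so $\|N(w)\|^2\le C(\Dc(w)+\|\nabla w\|^2)$;
\item[(b)] $\|N(w)-Lw\|^2\le C(\|\nabla w\|^2\|\Delta w\|^2+\Dc(w))$;
\item[(c)] $(-\eta\Delta w+N(w),|w|^{m-2}w)\ge c\,I_m(w)-C\|w\|_m^m$,
\end{itemize}
where $I_m(w)=\int_\Omega(|w|^{m-2}|\nabla w|^2+|w|^{m+2\delta})$, so that $I_p=\Dc$.
\end{Lemma}

\begin{proof}
By the binomial formula, the function estimated first in (a) is bounded pointwise by
\[
C\bigl[(1+|w|^{\delta-1})|\nabla w|+(|w|+|w|^\delta)|\nabla\ys|+|w|+w^{2\delta}\bigr].
\]
We use $|w|^{\delta-1}\le\eps|w|^\delta+C_\eps$ and $w^{2\delta}\le\eps|w|^{2\delta+1}+C_\eps|w|$. The inequality $\|\phi\nabla\ys\|\le\|\phi\|_3\|\nabla\ys\|_6\le C\|\nabla\phi\|$, applied to $\phi=w$ and $\phi=w^{\delta+1}$, then gives (a). Similarly,
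\[
|N(w)-Lw|\le C\bigl[(|w|+|w|^\delta)|\nabla w|+(w^2+|w|^{\delta+1})|\nabla\ys|+w^2+|w|^{2\delta+1}\bigr],
\]
and (b) follows because $\|\nabla(w^2)\|\le C\|\Delta w\|\|\nabla w\|$.

For (c), write $F(\ys+w)-F(\ys)=F(w)+Q$ with $|Q|\le C(|w|+|w|^\delta)$. We have $(\dd F(w),|w|^{m-2}w)=0$, and integration by parts gives
\[
|(\dd Q,|w|^{m-2}w)|\le\frac{\eta(m-1)}2\int_\Omega|w|^{m-2}|\nabla w|^2+C\int_\Omega(|w|^m+|w|^{m+2\delta-2}).
\]
Also $(g(\ys+w)-g(\ys))w\ge\frac\beta2w^p-Cw^2$. Young's inequality completes the proof.
\end{proof}

\begin{Lemma}\label{le:energy}
Every strong solution satisfies, for a.e.\ $t$,
\begin{gather}
\frac12\frac d{dt}\bigl(\|\nabla w\|^2+\kappa\|\Delta v\|^2\bigr)+\eta\|\Delta w\|^2+\kappa\lambda\|\Delta v\|^2=(N(w)-\chi_\Oc u,\Delta w),\label{eq:H1}\\
\frac d{dt}\|w\|_p^p+c\,\Dc(w)\le C(\|w\|_p^p+\|u\|^2)+p\kappa(\Delta v,w^{2\delta+1}).\label{eq:Lp}
\end{gather}
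Let $\ell\ge0$. For $m=p$, and for every $m\ge2$ if $w$ is bounded,
\begin{equation}\label{eq:Lm}
\frac d{dt}\|w\|_m^m+\ell\|w\|_m^m+c\,I_m(w)\le C_{\ell,m}\bigl(\|w\|+\|\Delta v\|+\|u\|\bigr)^m .
\end{equation}
\end{Lemma}

\begin{proof}
Testing \eqref{eq:wv} with $-\Delta w$ gives \eqref{eq:H1}. We may test with $w^{2\delta+1}$, since this function and $w_t$ belong to $L^2(0,T;L^2)$. Lemma \ref{le:N}(c) and Young's inequality then give \eqref{eq:Lp}. For \eqref{eq:Lm}, test with $|w|^{m-2}w$, put $h=\kappa\Delta v+\chi_\Oc u$, and combine Young's inequality with
\[
|(h,|w|^{m-2}w)|\le C\|h\|\|w\|_{3m}^{m-1},\qquad \|w\|_m\le\eps\|w\|_{3m}+C_\eps\|w\|,\qquad \|w\|_{3m}^m\le CI_m(w).
\]
The last bound is the Sobolev inequality for $|w|^{m/2}$.
\end{proof}

\begin{Theorem}\label{th:wp}
Let $u_0\in L^\infty(0,\infty;L^2)$ and $K,\mathcal K(t)\in\mathcal L(L^2\times H_0^1,L^2)$, with $\mathcal K$ continuous on $[0,\infty)$. The system \eqref{eq:wv}, closed by
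\[
u=u_0+K(w,v)+\mathcal K*(w,v),
\]
has a unique strong solution on $[0,\infty)$. If $w_0\in L^\infty$ and $\Ec+\|u\|$ is bounded on $(0,\infty)$, then $w$ is bounded on $\Omega\times(0,\infty)$.
\end{Theorem}

The proof is given in Appendix \ref{app}.

\section{Local stabilizability}\label{sec:local}
For $b>0$ define
\[
M_b(t)=\sup_{s\le t}e^{bs}\bigl(\|\nabla w(s)\|+\|\Delta v(s)\|+\|u(s)\|\bigr)+\Bigl(\int_0^te^{2bs}\|\Delta w(s)\|^2ds\Bigr)^{1/2}.
\]
We say that a linear feedback \emph{has linear rate $b$} if the solutions of \eqref{eq:X} closed by it satisfy, for all forcings $r$ and all $t$,
\begin{equation}\label{eq:linrate}
M_b(t)\le C\bigl(\|\nabla w_0\|+\|\Delta v_0\|+\|e^{b\,\cdot}r\|_{L^2(0,t;L^2)}\bigr).
\end{equation}
The following estimate needs no smallness and will also be used for the global theorem.

\begin{Proposition}\label{pr:key}
Suppose that the feedback has linear rate $b$, and let $a\ge2b/3$. Strong solutions of the nonlinear closed-loop system satisfy
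\[
e^{2bt}\|w(t)\|_p^p\le\Ec(0)+CM_a(t)^p,\qquad M_b(t)\le C\bigl(\Ec(0)^{1/2}+M_a(t)^2+M_a(t)^{\delta+1}\bigr).
\]
\end{Proposition}

\begin{proof}
Use \eqref{eq:Lm} with $m=p$ and $\ell=2b$. Since $pa\ge4a>2b$, integration gives
\[
e^{2bt}\|w(t)\|_p^p+c\int_0^te^{2bs}\Dc(w)\,ds\le\|w_0\|_p^p+CM_a(t)^p.
\]
Moreover, $\int_0^te^{2bs}\|\nabla w\|^2\|\Delta w\|^2ds\le M_a(t)^4$. Now apply \eqref{eq:linrate} with $r=Lw-N(w)$ and use Lemma \ref{le:N}(b).
\end{proof}

\begin{Theorem}\label{th:local}
Let $\Oc$ and $\delta$ be arbitrary, $\bar y\in V$ and $0<\nu<\nu_0$. There exist $\rho,C>0$ and a finite-rank operator $K\in\mathcal L(L^2\times H_0^1,L^2)$ with range in $C_c^\infty(\Oc)$ such that the following holds. If $\ys$ is a steady state with $\|\ys-\bar y\|_{H^2}\le\rho$, and if $\Ec(0)\le\rho^2$, then $u=K(w,v)$ gives $\Ec(t)\le Ce^{-2\nu t}\Ec(0)$ for all $t\ge0$.
\end{Theorem}

\begin{proof}
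Apply Proposition \ref{pr:spec} with $S=0$ and with $\bar y$ in place of $\ys$. Choose $K_0:Z\to U$ such that $A+BK_0$ has spectral bound less than $-\nu$, and put $K(w,v)=K_0\Pi X$. The operator $\Af+\Bf K_0\Pi$ is block triangular on $Z\oplus\ker\Pi$, so its spectral bound is less than $-\nu$. Lemma \ref{le:mr}, applied to $e^{\nu t}X$, gives \eqref{eq:linrate} with $b=\nu$.

Replacing $\bar y$ by $\ys$ changes $L$ by an operator that is small in $\mathcal L(H_0^1,L^2)$. For small $\rho$ it is absorbed by $M_\nu(t)$, so \eqref{eq:linrate} persists with a uniform constant. Proposition \ref{pr:key} now gives $M_\nu\le C_0(\Ec(0)^{1/2}+M_\nu^2+M_\nu^{\delta+1})$. The function $M_\nu$ is continuous, and we may assume that $M_\nu(0)\le C_0\Ec(0)^{1/2}$. For small $\rho$ it therefore never exceeds $2C_0\Ec(0)^{1/2}$. The first inequality of Proposition \ref{pr:key} bounds $\|w\|_p^p$.
\end{proof}

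\begin{Remark}
For $\bar y=0$ and $z_0=0$, this is the stabilization result of \cite{ABM} with $\nu_0$ in place of $\lambda$. That paper measures the memory by $\int_0^te^{-\lambda(t-s)}w\,ds=v+e^{-\lambda t}\ys/\lambda$. For $\nu<\lambda$, its bound on this quantity follows from ours on $v$.
\end{Remark}

\section{Global stabilizability around a non-constant steady state}\label{sec:global}

\subsection{The condition on the control region}
Let $\Lambda_*(\ys)$ be the infimum of all $\Lambda\ge0$ for which there is $\eta_0>0$ with
\begin{equation}\label{eq:onesided}
\eta\|\nabla w\|^2+(N(w),w)\ge\eta_0\bigl(\|\nabla w\|^2-\Lambda\|w\|^2\bigr)\quad\text{for all }w\in V.
\end{equation}
For a given function $\ys$, this number does not involve $\kappa$, $\lambda$ or $\nu$.

\begin{Lemma}\label{le:threshold}
We always have $\Lambda_*(\ys)<\infty$. If $\vartheta<1$, then $\Lambda_*(\ys)\le\Lambda^+$.
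\end{Lemma}

\begin{proof}
The first claim is Lemma \ref{le:N}(c) with $m=2$. For $a,\omega\in\mathbb R$ put $\mathfrak m=\int_0^1(a+s\omega)^{2\delta}ds$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mean}
\begin{gathered}
|F(a+\omega)-F(a)|\le\alpha\sqrt{\mathfrak m}\,|\omega|,\\
(g(a+\omega)-g(a))\omega\ge\beta\bigl[(2\delta+1)\mathfrak m-(1+\gamma)(\delta+1)\sqrt{\mathfrak m}+\gamma\bigr]\omega^2 .
\end{gathered}
\end{equation}
By the definition of $\vartheta$, we have $\alpha\sqrt{d\mathfrak m}\,|\omega||\xi|\le\sqrt\vartheta\,(\eta|\xi|^2+\beta(2\delta+1)\mathfrak m\omega^2)$ for $\xi\in\mathbb R^d$. Hence
\begin{multline}\label{eq:pointwise}
\eta|\xi|^2-(F(a+\omega)-F(a))\textstyle\sum_i\xi_i+(g(a+\omega)-g(a))\omega\\
\ge(1-\sqrt\vartheta)\eta|\xi|^2+\beta\bigl[(1-\sqrt\vartheta)(2\delta+1)\mathfrak m-(1+\gamma)(\delta+1)\sqrt{\mathfrak m}+\gamma\bigr]\omega^2 .
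\end{multline}
The bracket is at least $\gamma-\gamma_*/(1-\sqrt\vartheta)$. Take $(a,\omega,\xi)=(\ys,w,\nabla w)$ and integrate.
\end{proof}

\begin{Lemma}\label{le:coercive}
If $\Lambda_\Oc>\Lambda_*(\ys)$, there are $k,c_0>0$ and an $L^2$-orthogonal projection $P$ onto a finite-dimensional subspace of $C_c^\infty(\Oc)$ such that
\begin{equation}\label{eq:coercive}
\eta\|\nabla w\|^2+(N(w),w)+k\|Pw\|^2\ge c_0\bigl(\|\nabla w\|^2+\|w\|_p^p\bigr)\quad\text{for all }w\in V.
\end{equation}
\end{Lemma}

\begin{proof}
Choose $\Lambda$ as in \eqref{eq:onesided} and $\eps\in(0,1)$ with $\Lambda<(1-\eps)\Lambda_\Oc$. Let $P_n$ project onto the first $n$ elements of an orthonormal basis of $L^2(\Oc)$ contained in $C_c^\infty(\Oc)$. We claim that, for some $n$,
\[
(1-\eps)\|\nabla w\|^2+n\|P_nw\|^2\ge\Lambda\|w\|^2\quad\text{for all }w\in H_0^1.
\]
Otherwise there are counterexamples $w_n$ with $\|w_n\|=1$. A subsequence converges weakly in $H_0^1$ and strongly in $L^2$. Its limit has norm one, vanishes on $\Oc$, and satisfies $(1-\eps)\|\nabla w\|^2\le\Lambda$, which is impossible.

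Take $P=P_n$ and $k=n\eta_0$. The left side of \eqref{eq:coercive} is then at least $\eps\eta_0\|\nabla w\|^2$. By Lemma \ref{le:N}(c), it is also at least $c\|w\|_p^p-C\|w\|^2$. A convex combination of these bounds gives \eqref{eq:coercive}.
\end{proof}

\subsection{Stabilizability of the linear system}
Assume that $\Lambda_\Oc>\Lambda_*(\ys)$ and fix $\nu\in(0,\nu_0)$. Apply Proposition \ref{pr:spec} with $S=-kP$, and write $\xi=\Pi X$. Choose $0<\sigma\le\min\{\lambda/2,\nu\}$ such that $2\sigma\|w\|^2\le c_0\|\nabla w\|^2$ on $H_0^1$.

Replacing $w$ by $\eps w$ in \eqref{eq:coercive}, dividing by $\eps^2$ and letting $\eps\to0$, we obtain
\[
\eta\|\nabla w\|^2+(Lw,w)+k\|Pw\|^2\ge c_0\|\nabla w\|^2 .
\]
So the solutions of $X'=\Af_SX$ satisfy $\frac12(E^2)'\le-c_0\|\nabla w\|^2-\kappa\lambda\|\nabla v\|^2\le-2\sigma E^2$. Since $E$ is a norm on $Z$,
\begin{equation}\label{eq:A}
|e^{tA}|\le Ce^{-2\sigma t}.
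\end{equation}

Take a non-zero function $0\le\varphi\in C_c^\infty(0,1)$. By controllability, $W=\int_0^1\varphi(s)e^{-sA}BB^*e^{-sA^*}ds$ is invertible. For $T\ge1$ put
\[
G(s)=-\varphi(s)B^*e^{-sA^*}W^{-1},\qquad G_T(s)=G(s-T)e^{TA}.
\]
The function $G_T$ is smooth, is supported in $[T,T+1]$, and satisfies
\begin{equation}\label{eq:deadbeat}
\int_0^\infty e^{-sA}BG_T(s)\,ds=-I .
\end{equation}
Our feedback is
\begin{equation}\label{eq:feedback}
u=-kPw+u_1,\qquad u_1+(G_TB)*u_1=(G_T'-G_TA)*\xi .
\end{equation}
(If $Z=\{0\}$, then $u_1=0$.) Because of the support of $G_T$, the Neumann series for $u_1$ is a finite sum on bounded time intervals. By Proposition \ref{pr:spec}(c), $u_1=\mathcal K*(w,v)$ for a kernel as in Theorem \ref{th:wp}, and $u_1$ takes values in $U$.

\begin{Proposition}\label{pr:feedback}
The feedback \eqref{eq:feedback} has linear rate $b$ for every $b\in(0,\nu]$. If $T$ is large, then along any continuous trajectory $X$,
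\begin{equation}\label{eq:gain}
\sup_{s\le t}e^{\sigma s}\|u_1(s)\|\le\frac\sigma2\sup_{s\le t}e^{\sigma s}E(s)\quad\text{for all }t\ge0 .
\end{equation}
\end{Proposition}

\begin{proof}
For a solution of \eqref{eq:X} we have $\xi'=A\xi+Bu_1+\Pi\Jf r$. Integration by parts gives $G_T'*\xi=G_T\xi(0)+G_T*\xi'$. Inserting this in \eqref{eq:feedback}, and then using Duhamel's formula, we find
\[
u_1=G_T\xi(0)+G_T*\Pi\Jf r,\qquad \xi=H\xi(0)+H*\Pi\Jf r,
\]
where $H(t)=e^{tA}\bigl(I+\int_0^te^{-sA}BG_T(s)\,ds\bigr)$. By \eqref{eq:deadbeat}, $H$ vanishes for $t\ge T+1$. Both kernels thus have compact support. The $L^2(0,t)$ and $L^\infty(0,t)$ norms of $e^{b\,\cdot}u_1$ and $e^{b\,\cdot}\xi$ are therefore bounded by the right side of \eqref{eq:linrate}. Now write
\[
X'=(\Af_S-\nu\Pi)X+\nu\xi+\Bf u_1+\Jf r .
\]
By \eqref{eq:A} and Proposition \ref{pr:spec}(a), the spectral bound of $\Af_S-\nu\Pi$ is less than $-\nu$. Lemma \ref{le:mr}, applied to $e^{bt}X$, gives \eqref{eq:linrate}.

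Next, \eqref{eq:A} implies
\[
\eps_T:=\int_0^\infty e^{\sigma s}\bigl(|G_TB|+|G_T'-G_TA|\bigr)ds\le Ce^{-\sigma T},
\]
with $C$ independent of $T$. If $\eps_T\le\frac12$, then \eqref{eq:feedback} gives $\sup_{s\le t}e^{\sigma s}\|u_1\|\le2\eps_T\sup_{s\le t}e^{\sigma s}|\xi|$. Since $|\xi|\le CE$ by Proposition \ref{pr:spec}(c), \eqref{eq:gain} holds for large $T$.
\end{proof}

\subsection{Stabilizability of the non-linear system}
We come to the main theorem.

\begin{Theorem}\label{th:global}
Assume that $d\le2$, or $\delta\le2$, or $\vartheta<1$. Let $\ys$ be a steady state with $\Lambda_\Oc>\Lambda_*(\ys)$, and let $0<\nu<\nu_0$. There is a linear feedback of the form \eqref{eq:feedback}, with values in a finite-dimensional subspace of $C_c^\infty(\Oc)$, that has the following property. For all $(y_0,z_0)\in(H_0^1\cap L^{3\delta})\times V$, the closed-loop system has a unique strong solution, and
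\[
\Ec(t)+\|u(t)\|^2\le C_R\,e^{-2\nu t}\Ec(0)\quad\text{for all }t\ge0,\text{ whenever }\Ec(0)\le R .
\]
Here $R>0$ is arbitrary, and the feedback does not depend on $R$. In particular, if $\vartheta<1$ and $\Lambda_\Oc>\Lambda^+$, the conclusion holds for every $\kappa,\lambda>0$, every $f_\infty\in L^2$ and every steady state.
\end{Theorem}

\begin{proof}
Fix $T$ as in Proposition \ref{pr:feedback}. Theorem \ref{th:wp} gives the solution.

\step{1}{Decay of the energy} Testing \eqref{eq:wv} with $w$ and using \eqref{eq:coercive}, we get
\begin{equation}\label{eq:E}
\tfrac12(E^2)'+c_0\bigl(\|\nabla w\|^2+\|w\|_p^p\bigr)+\kappa\lambda\|\nabla v\|^2\le\|u_1\|E .
\end{equation}
Hence $E(t)\le e^{-2\sigma t}E(0)+\int_0^te^{-2\sigma(t-s)}\|u_1(s)\|\,ds$. By \eqref{eq:gain},
\[
e^{\sigma t}E(t)\le E(0)+\tfrac12\sup_{s\le t}e^{\sigma s}E(s).
\]
It follows that $E(t)+\|u(t)\|\le Ce^{-\sigma t}E(0)$. Multiplying \eqref{eq:E} by $e^{\sigma t}$ and integrating, we obtain
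\begin{equation}\label{eq:Phi}
\int_0^\infty e^{\sigma t}\Phi\,dt\le C\Ec(0),\qquad\text{where }\Phi=\|\nabla w\|^2+\|w\|_p^p+\|u\|^2 .
\end{equation}

\step{2}{Decay in the strong norm} Let $\Ec_h=\|\nabla w\|^2+\kappa\|\Delta v\|^2+h\|w\|_p^p$. We claim that, for a suitable $h>0$,
\begin{equation}\label{eq:Eh}
\Ec_h'+c\|\Delta w\|^2+\kappa\lambda\|\Delta v\|^2\le C\Phi\,(1+\Ec_h).
\end{equation}

Suppose first that $d\le2$ or $\delta\le2$, so that $H^1\subset L^p$. By \eqref{eq:H1} and Lemma \ref{le:N}(a),
\begin{equation}\label{eq:H1b}
\Ec_0'+\eta\|\Delta w\|^2+2\kappa\lambda\|\Delta v\|^2\le C(\Dc(w)+\Phi).
\end{equation}
In \eqref{eq:Lp} we integrate the memory term by parts:
\[
|(\Delta v,w^{2\delta+1})|\le C\|w^\delta\nabla w\|\,\|w\|_p^\delta\|\nabla v\|_p\le\eps\Dc(w)+C_\eps\|w\|_p^{2\delta}\|\Delta v\|^2 .
\]
This gives $\frac d{dt}\|w\|_p^p+c\,\Dc(w)\le C\Phi+C\|w\|_p^{2\delta}\|\Delta v\|^2$. Add $h$ times this inequality to \eqref{eq:H1b}, with $h$ large enough to absorb $\Dc(w)$. Then use $Ch\|w\|_p^{2\delta}\le\kappa\lambda+C'\|w\|_p^p$. This proves \eqref{eq:Eh}.

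Suppose next that $\vartheta<1$. Then
\[
(\alpha w^\delta\dd w+\beta w^{2\delta+1},\Delta w)\le\alpha\sqrt d\,\|w^\delta\nabla w\|\|\Delta w\|-\beta(2\delta+1)\|w^\delta\nabla w\|^2\le\vartheta\eta\|\Delta w\|^2 .
\]
Thus \eqref{eq:H1} and Lemma \ref{le:N}(a) give, for every $\eps>0$,
\[
\Ec_0'+(1-\vartheta)\eta\|\Delta w\|^2+2\kappa\lambda\|\Delta v\|^2\le\eps\Dc(w)+C_\eps\Phi .
\]
Young's inequality in \eqref{eq:Lp} gives
\begin{equation}\label{eq:Lpb}
\frac d{dt}\|w\|_p^p+c_1\Dc(w)\le C_1\bigl(\Phi+\|\Delta v\|^2\bigr).
\end{equation}
The choices $h=\kappa\lambda/C_1$ and $\eps=hc_1$ again yield \eqref{eq:Eh}.

Since $\sigma\le\lambda$, we have $\sigma\Ec_h\le\kappa\lambda\|\Delta v\|^2+C\Phi$. Gronwall's inequality, \eqref{eq:Eh} and \eqref{eq:Phi} now give
\[
e^{\sigma t}\Ec_h(t)+c\int_0^te^{\sigma s}\|\Delta w\|^2ds\le C\Ec(0)e^{C\Ec(0)} .
\]
Together with Step 1, this shows that $\sup_tM_{\sigma/2}(t)\le C_R\Ec(0)^{1/2}$.

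\step{3}{Improvement of the rate} Suppose that $\sup_tM_a(t)\le C_R\Ec(0)^{1/2}$ for some $a\in(0,\nu)$. Propositions \ref{pr:feedback} and \ref{pr:key} give the same bound for $M_b$ with $b=\min\{\nu,3a/2\}$, after enlarging $C_R$. Starting from $a=\sigma/2$, we reach $b=\nu$ in finitely many steps. The first inequality of Proposition \ref{pr:key} then bounds $\|w\|_p^p$.
\end{proof}

\begin{Remark}
For $z_0=0$ we have $\Ec(0)=\|\nabla(y_0-\ys)\|^2+\|y_0-\ys\|_p^p+\kappa\lambda^{-2}\|\Delta\ys\|^2$, and none of these terms has to be small. If $\Lambda_1(\Omega)>\Lambda_*(\ys)$, every $\Oc$ is admissible. In any case, admissible sets of arbitrarily small measure exist. Indeed, let $\Oc$ be the part of $\Omega$ covered by the balls of radius $\eps h$ centred on $h\mathbb Z^d$, with $\eps<\frac12$ and $h\le1$. Then $|\Oc|\le C\eps^d$, while the Poincar\'e inequality in each lattice cube gives $\Lambda_\Oc\ge c_\eps h^{-2}$.
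\end{Remark}

\section{Obstructions to stabilizability}\label{sec:obs}

\subsection{The control region}

\begin{Theorem}\label{th:obstruction}
Assume that $\vartheta<1$ and $\Lambda_1(\Omega\setminus\overline\Oc)<\Lambda^-$, and let $\lambda>0$. For every sufficiently small $\kappa>0$, there are a force $f_\infty\in C_c^\infty(\Omega)$ and a steady state $\ys\in C_c^\infty(\Omega)$ with the following property. For any control $u\in L^2_{\rm loc}([0,\infty);L^2)$, every strong solution with $z_0=0$ and $\|y_0-\ys\|^2\le\kappa^3$ satisfies
\[
\liminf_{t\to\infty}\|y(t)-\ys\|>0 .
\]
\end{Theorem}

\begin{proof}
All constants are independent of $\kappa\le1$, of the control and of the solution.

\step{1}{The steady state} Choose a smooth connected open set $\Omega_0\Subset\Omega\setminus\overline\Oc$ with $\Lambda_1(\Omega_0)<\Lambda^-$. Define $s_*>0$ by $s_*^\delta=\frac{(1+\gamma)(\delta+1)}{2(2\delta+1)(1+\vartheta)}$. A direct computation gives
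\[
g'(s_*)+\frac{dF'(s_*)^2}{4\eta}=-\eta\Lambda^- .
\]
Let $\varrho=\operatorname{dist}(\cdot,\Omega_0)$ and $\phi=e^{-1/\varrho}$, with $\phi=0$ on $\overline{\Omega_0}$. For small $\varrho>0$ we have $\Delta\phi=\phi\varrho^{-4}(1-2\varrho+\varrho^2\Delta\varrho)$. We can therefore fix $r>0$ such that $\phi$ is smooth and subharmonic on $\{\varrho<3r\}\Subset\Omega\setminus\overline\Oc$. Let $\ys\in C_c^\infty(\Omega)$ satisfy
\[
\ys=s_*+\tau|x|^2+\kappa^{-1/2}\phi\quad\text{on }\{\varrho\le2r\},
\]
where $\tau>0$ is fixed below, and define $f_\infty$ by \eqref{eq:steady}. On $\{\varrho\le2r\}$ we have $\Delta\ys\ge2d\tau$.

Let $\varphi_1>0$ be the first Dirichlet eigenfunction of $\Omega_0$ and put $\varphi=\varphi_1\exp\bigl(F'(s_*)\sum_ix_i/(2\eta)\bigr)$, normalized by $\max\varphi=1$. Then $-\eta\Delta\varphi+F'(s_*)\dd\varphi=\mu_1\varphi$, where $\mu_1+g'(s_*)=\eta(\Lambda_1(\Omega_0)-\Lambda^-)<0$. Choose $q>1$ such that $3\sigma_0:=-q\mu_1-g'(s_*)>0$, and let $\psi=\varphi^q$, extended by zero. Since $\varphi$ vanishes linearly at $\partial\Omega_0$, we have $\psi\in C^1\cap W^{2,1}$. In $\Omega_0$,
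\[
-\eta\Delta\psi+F'(s_*)\dd\psi+g'(s_*)\psi=-3\sigma_0\psi-\eta\,\frac{q-1}q\,\frac{|\nabla\psi|^2}\psi .
\]
For $0\le\eps\le\tau\le1$ we also have
\[
\bigl|N(-\eps\psi)+\eps\bigl(F'(s_*)\dd\psi+g'(s_*)\psi\bigr)\bigr|\le C\eps\tau(\psi+|\nabla\psi|).
\]
As $2|\nabla\psi|\le\psi+|\nabla\psi|^2/\psi$, we can fix $\tau$ so small that
\begin{equation}\label{eq:super}
-\eta\Delta(-\eps\psi)+N(-\eps\psi)\ge2\sigma_0\eps\psi\quad\text{a.e.\ in }\Omega,\qquad0\le\eps\le\tau .
\end{equation}

\step{2}{A weighted inequality} Let $\theta$ be a smooth cut-off with $0\le\theta\le1$, equal to $1$ on $\{\varrho\le r\}$ and to $0$ on $\{\varrho\ge2r\}$. Put $\Sigma=\{r<\varrho<2r\}$ and $\|f\|_\theta^2=\int_\Omega\theta^{10}|f|^2$. We claim that, for $\omega\in H_0^1\cap L^\infty$, $|\hat y-\ys|\le1$ and $\boldsymbol h\in L^2(\Omega;\mathbb R^d)$,
\begin{multline}\label{eq:weighted}
\int_\Omega\Bigl[(\eta\nabla\omega+\boldsymbol h)\cdot\nabla(\theta^{10}\omega)-\bigl(F(\hat y+\omega)-F(\hat y)\bigr)\dd(\theta^{10}\omega)+\bigl(g(\hat y+\omega)-g(\hat y)\bigr)\theta^{10}\omega\Bigr]\\
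\ge c\bigl(\|\nabla\omega\|_\theta^2+\|\ys^\delta\omega\|_\theta^2+\|\omega^{\delta+1}\|_\theta^2\bigr)-C\bigl(\|\omega\|_\theta^2+\|\boldsymbol h\|_\theta^2+\kappa^3\bigr).
\end{multline}
Use \eqref{eq:pointwise} with $a=\hat y$. By \eqref{eq:mean}, the terms containing $\nabla\theta$ are bounded by $C\theta^9|\omega|(|\nabla\omega|+|\boldsymbol h|+\sqrt{\mathfrak m}\,|\omega|)$, and they vanish outside $\Sigma$. By homogeneity $\mathfrak m\ge c(\hat y^{2\delta}+\omega^{2\delta})$, so $\mathfrak m+1\ge c(\ys^{2\delta}+\omega^{2\delta})$. Young's inequality thus gives \eqref{eq:weighted} with $\int_\Sigma\theta^8\omega^2$ in place of $\kappa^3$.

On $\Sigma$ we have $\ys\ge c\kappa^{-1/2}$, and hence $\ys^{2\delta}+\omega^{2\delta}\ge c(\kappa^{-1}+\omega^2)$. For any $\eps>0$,
\[
\theta^8\omega^2\le\begin{cases}\eps\theta^{10}\kappa^{-1}\omega^2&\text{where }\theta^2\ge\kappa/\eps,\\ \eps\theta^{10}\omega^4+\theta^6/\eps\le\eps\theta^{10}\omega^4+\eps^{-4}\kappa^3&\text{elsewhere.}\end{cases}
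\]
Taking $\eps$ small proves \eqref{eq:weighted}.

\step{3}{A bound on the memory} Since $z_0=0$, we have $v=\tilde v-e^{-\lambda t}\ys/\lambda$ with $\tilde v=\int_0^te^{-\lambda(t-s)}w\,ds$. Put $\Zc=\|\nabla\tilde v\|_\theta^2$. Then
\[
\Zc'+\lambda\Zc\le\lambda^{-1}\|\nabla w\|_\theta^2,\qquad \|\kappa\nabla v\|_\theta^2\le2\kappa^2\Zc+C\kappa .
\]
Test \eqref{eq:wv} with $\theta^{10}w$, which removes the control. Applying \eqref{eq:weighted} with $\omega=w$, $\hat y=\ys$ and $\boldsymbol h=\kappa\nabla v$, we find that $\mathcal W=\frac12\|w\|_\theta^2+c\lambda\Zc$ satisfies
\[
\mathcal W'+c\lambda^2\Zc+c\|w^{\delta+1}\|_\theta^2\le C\bigl(\|w\|_\theta^2+\kappa^2\Zc+\kappa\bigr).
\]
This implies $\mathcal W'\le C(\mathcal W+\kappa)$. For small $\kappa$, the inequality $w^2\le\eps w^p+C_\eps$ shows that it also implies $\mathcal W'+\frac\lambda2\mathcal W\le C$. Since $\mathcal W(0)\le\kappa^3$,
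\begin{equation}\label{eq:Z}
\Zc(t)\le C\min\{1,\kappa e^{Ct}\}.
\end{equation}

\step{4}{A barrier} Let $a_*>0$ be a constant to be chosen, and assume that $\kappa a_*\le\tau$. Let $a(0)=0$, and let $a$ solve
\[
a'=j,\qquad j(t):=\sigma_0a(t)+\frac{d\tau}\lambda e^{-\lambda t},
\]
up to the finite time $t_*$ at which $a=a_*$. Set $a=a_*$ afterwards. Then $a'\le j$ a.e., and $t_*$ does not depend on $\kappa$. By \eqref{eq:super} and $\psi\le1$, the function $\overline w=-\kappa a(t)\psi$ satisfies
\[
\overline w_t-\eta\Delta\overline w+N(\overline w)+\frac\kappa\lambda e^{-\lambda t}\Delta\ys\ge\kappa(2j-a')\psi\ge\kappa j\psi\quad\text{on }\{\varrho<2r\}.
\]
The same expression with $w$ in place of $\overline w$ equals $\kappa\Delta\tilde v$ there. Subtract, and test with $\theta^{10}\omega$, where $\omega=(w-\overline w)_+$. Applying \eqref{eq:weighted} with $\hat y=\ys+\overline w$ and $\boldsymbol h=\kappa\nabla\tilde v$, we obtain for $Y=\|\omega\|_\theta^2$
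\begin{equation}\label{eq:Y}
\tfrac12Y'+c\bigl(\|\nabla\omega\|_\theta^2+\|\ys^\delta\omega\|_\theta^2\bigr)+\kappa j\,(\psi,\omega)\le C_0\bigl(Y+\kappa^2\Zc+\kappa^3\bigr).
\end{equation}

There is $C_1$ such that, for small $\kappa$ and all $0\le\omega\in H_0^1$,
\begin{equation}\label{eq:poinc}
(C_0+1)\|\omega\|_\theta^2\le c\bigl(\|\nabla\omega\|_\theta^2+\|\ys^\delta\omega\|_\theta^2\bigr)+C_1(\psi,\omega)^2 .
\end{equation}
For the integrals over $\Sigma$ this holds pointwise. Suppose that it fails for the integrals over $\{\varrho<r\}$. Then there are $\kappa_n\to0$ and $\omega_n\ge0$ of norm one in $L^2(\{\varrho<r\})$ with
\[
c\int_{\{\varrho<r\}}\bigl(|\nabla\omega_n|^2+\kappa_n^{-\delta}\phi^{2\delta}\omega_n^2\bigr)+n(\psi,\omega_n)^2\le C_0+1 .
\]
By Rellich's theorem, a subsequence converges in $L^2$ to a non-negative function of norm one. This limit vanishes where $\phi>0$ and where $\psi>0$, that is, almost everywhere. The contradiction proves \eqref{eq:poinc}.

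\step{5}{Conclusion} Put $C_2=C_1\|\psi\|$, so that $C_1(\psi,\omega)\le C_2\sqrt Y$. As long as
\begin{equation}\label{eq:trap}
C_2\sqrt{Y(t)}\le\kappa j(t),
\end{equation}
the estimates \eqref{eq:Z}--\eqref{eq:poinc} give $Y'+2Y\le C\kappa^2\min\{1,\kappa e^{Ct}\}$. Since $Y(0)\le\kappa^3$, we get
\begin{equation}\label{eq:Ybound}
\sqrt{Y(t)}\le C_3\kappa\min\{1,\sqrt\kappa\,e^{Ct}\},
\end{equation}
with constants independent of $a_*$. Choose $a_*$ such that $\sigma_0a_*>C_2C_3$ and $a_*\|\psi\|\ge2C_3$. This fixes $t_*$. Then take $\kappa$ so small that $C_2C_3\sqrt\kappa\,e^{Ct_*}<d\tau\lambda^{-1}e^{-\lambda t_*}$.

With these choices, \eqref{eq:Ybound} implies \eqref{eq:trap} with strict inequality, both for $t\le t_*$ and for $t\ge t_*$. By continuity, both estimates hold for all $t$. For $t\ge t_*$ we have $w\le\omega-\kappa a_*\psi$, and so
\[
(w(t),\psi)\le C_3\kappa\|\psi\|-\kappa a_*\|\psi\|^2\le-C_3\kappa\|\psi\| .
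\]
Thus $\|w(t)\|\ge C_3\kappa$ for all $t\ge t_*$.
\end{proof}

\begin{Remark}
If $\Oc$ is not dense in $\Omega$, the two assumptions of Theorem \ref{th:obstruction} hold for all large $\beta$. By Theorem \ref{th:local}, the same steady state is locally stabilizable when $z_0=\ys/\lambda$. The failure for $y_0$ near $\ys$ is therefore caused by the zero initial memory.
\end{Remark}

\subsection{The decay rate}
The limit on the rate comes from the lack of smoothing in the equation for $\zeta$. A related mechanism prevents null controllability of linear heat equations with memory \cite{GI,HP}.

\begin{Proposition}\label{pr:rate}
Let $z_0=0$, let $Q\subset\Omega\setminus\Oc$ be an open ball, and let $\nu>\nu_0$. If a strong solution is bounded on $Q\times(0,\infty)$ and $\|w(t)\|_{L^2(Q)}\le Ce^{-\nu t}$, then
\begin{equation}\label{eq:compat}
y_0-\ys+\tfrac\eta\lambda\Delta\ys\in H^{3/2}_{\rm loc}(Q).
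\end{equation}
Consequently, for a dense set of $y_0\in H_0^1\cap L^\infty$, no $u\in L^\infty(0,\infty;L^2)$ gives $\Ec(t)=O(e^{-2\nu t})$.
\end{Proposition}

\begin{proof}
The function in \eqref{eq:compat} is $\zeta(0)$. In $Q$, \eqref{eq:wz} reads $\zeta_t+\nu_0\zeta=h$ with $h=\nu_0w-N(w)$. Let $\theta\in C_c^\infty(Q)$. Then $(h,\theta)=O(e^{-\nu t})$, so $(\zeta,\theta)=k_1e^{-\nu_0t}+O(e^{-\nu t})$ for some $k_1\in\mathbb R$. On the other hand, $v_t+\lambda v=w$ gives $(\zeta,\theta)=(w,\theta)-\eta(v,\Delta\theta)=k_2e^{-\lambda t}+O(e^{-\nu t})$. Since $\lambda<\nu_0<\nu$, both constants vanish. Therefore
\begin{equation}\label{eq:back}
\zeta(t)=-\int_t^\infty e^{\nu_0(t'-t)}h(t')\,dt'\quad\text{in the sense of distributions on }Q.
\end{equation}

Fix $b\in(\nu_0,\nu)$. Write $f\in\mathcal H^s$ if $e^{bt}\theta f\in L^1(0,\infty;H^s(\mathbb R^d))$ for all $\theta\in C_c^\infty(Q)$. By assumption, $w\in\mathcal H^0$. Suppose that $w\in\mathcal H^s$ with $0\le s\le2$. Multiplication by an $H^2$ function is bounded on $H^s$, and $\|f^n\|_{H^s}\le C\|f\|_\infty^{n-1}\|f\|_{H^s}$. Hence $h\in\mathcal H^{s-1}$, and \eqref{eq:back} gives $\zeta\in\mathcal H^{s-1}$ and $\zeta(0)\in H^{s-1}_{\rm loc}(Q)$.

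By the first equation in \eqref{eq:wz}, $e^{bt}(\partial_t-\eta\Delta+\nu)(\theta w)$ belongs to $L^1(0,\infty;H^{s-1})$. The heat semigroup on $\mathbb R^d$ maps both $H^{s-1}$ and $H^1$ into $H^{s+1/2}$, with norm at most $C(1+t^{-3/4})$. Duhamel's formula thus gives $w\in\mathcal H^{s+1/2}$.

By induction, $w\in\mathcal H^{5/2}$ and $\zeta(0)\in H^1_{\rm loc}(Q)$. The latter implies $\ys\in H^3_{\rm loc}(Q)$. The product estimate then holds for $s=5/2$ as well, so $h\in\mathcal H^{3/2}$, and \eqref{eq:compat} follows from \eqref{eq:back}.

The data in $H_0^1\cap L^\infty$ that satisfy \eqref{eq:compat} form an empty set or a proper affine subspace. Its complement is dense, and the last assertion follows from the boundedness statement in Theorem \ref{th:wp}.
\end{proof}

\appendix
\section{Proof of Theorem \ref{th:wp}}\label{app}

\step{1}{Bounded data} Let $w_0\in\mathcal Y:=H_0^1\cap L^\infty$. As in \cite{ABM}, put $q=w+\frac\kappa\eta v$, so that
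\[
q_t-\eta\Delta q=\tfrac\kappa\eta(w-\lambda v)-N(w)+\chi_\Oc u,\qquad v_t+\nu_0v=q .
\]
The map $N:\mathcal Y\to L^2$ is Lipschitz on bounded sets. The Dirichlet heat semigroup is bounded on $\mathcal Y$ and maps $L^2$ into $\mathcal Y$ with norm at most $Ct^{-3/4}$ for $t\le1$. The contraction principle gives a local solution $(q,v)$ that is bounded in $\mathcal Y\times\mathcal Y$, and it can be continued while this norm stays bounded. By Lemma \ref{le:mr} for the heat equation, it has the regularity of a strong solution.

The estimates \eqref{eq:H1b} and \eqref{eq:Lpb} use only Lemmas \ref{le:N} and \ref{le:energy}, and hold for all parameters. Adding a large multiple $h$ of the second to the first gives
\[
\Ec_h'+c\bigl(\|\Delta w\|^2+\Dc(w)\bigr)\le C\bigl(\Ec_h+\|u\|^2\bigr).
\]
For $t\le T$ we have $\|u(t)\|^2\le C_T(1+\sup_{s\le t}\Ec_h(s))$. By Gronwall's inequality,
\begin{equation}\label{eq:apriori}
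\Ec(t)+\int_0^t\bigl(\|\Delta w\|^2+\Dc(w)\bigr)ds\le C_T(1+\Ec(0)).
\end{equation}
Now \eqref{eq:Lm} with $\ell=1$ bounds $\|w\|_m$ for every finite $m$. Hence $w_t-\eta\Delta w$ is bounded in $L^{7/4}(\Omega)$. The heat semigroup maps $L^{7/4}$ into $L^\infty$ with norm at most $Ct^{-6/7}e^{-ct}$, so $w$ stays bounded in $L^\infty$. Since $v$ is bounded in $V\subset\mathcal Y$, the solution is global. If $\Ec+\|u\|$ is bounded on $(0,\infty)$, the $L^m$ and $L^\infty$ bounds are uniform in time.

\step{2}{General data} Approximate $w_0$ in $H_0^1\cap L^{3\delta}$ by its truncations. By \eqref{eq:apriori}, Lemma \ref{le:N}(a) and \eqref{eq:Lm} with $m=3\delta$, the corresponding solutions are bounded in all the norms defining a strong solution. By the Aubin--Lions lemma, a subsequence $w_n$ converges in $L^2(0,T;H_0^1)$, and $w_n$ and $\nabla w_n$ converge almost everywhere. The functions $N(w_n)$ are bounded in $L^2(0,T;L^2)$ and converge almost everywhere, hence weakly. The limit is a strong solution.

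\step{3}{Uniqueness} Let $(\omega,\upsilon)$ be the difference of two strong solutions $(w_i,v_i)$ with the same data, and let $\tilde u$ be the difference of their controls. The function $f=1+|w_1|^\delta+|w_2|^\delta$ belongs to $L^3(0,T;L^9)$. Since $g'$ is bounded below,
\[
\frac12\frac d{dt}\bigl(\|\omega\|^2+\kappa\|\nabla\upsilon\|^2\bigr)+\eta\|\nabla\omega\|^2\le C\|f\|_9\|\omega\|_{18/7}\|\nabla\omega\|+C\|\omega\|^2+\|\tilde u\|^2 .
\]
As $\|\omega\|_{18/7}\le C\|\omega\|^{2/3}\|\nabla\omega\|^{1/3}$, the first term on the right is at most $\eta\|\nabla\omega\|^2+C\|f\|_9^3\|\omega\|^2$. Moreover, $\|\tilde u(t)\|^2\le C_T\sup_{s\le t}(\|\omega\|^2+\kappa\|\nabla\upsilon\|^2)$. Gronwall's inequality gives $\omega=\upsilon=0$. \qed

\end{document}
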